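# Family-wise error of permutation tests between many imaging predictors and many connectome outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal imaging studies scan millions of associations between structural predictors and functional connections, and calibrate the scan by permuting subjects. Once some associations are real, subset pivotality fails, and with it the usual proof of family-wise error control. We study this problem for Gaussian data with arbitrary covariance. The max-correlation permutation test is not strongly valid at any level: a nominal 5% can exceed 6%. Nevertheless, its threshold needs no first-order correction. If the permutation maximum has limiting mean $t$, then the maximum over true nulls has limiting mean at most $t+3t^{1/3}$, whereas classical decoupling gives $\sqrt2\,t$. This yields finite-sample strong control for scans over pairs or sub-networks. If each modality has a global factor of its own, the error rate of the unmodified one-sided test is asymptotically at most an explicit, dimension-free multiple of its level. The main tool is a new form of Slepian's inequality, in which the covariance condition may fail by the squared entries of an antisymmetric matrix.

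## 1 Introduction

Joint analyses of brain structure and function relate a vector of structural imaging (SI) measures to a matrix of functional connections (FCs). Lu et al. (2023) examine 105 SI measures and 30,135 FCs in 4,242 people. Their method, MOAT, searches for a set of predictors associated with a connectome sub-network. Like the network-based statistic of Zalesky et al. (2010), it relies on the permutation distribution of an extreme statistic to control the family-wise error rate (FWER).

Permuting subjects simulates a world without any FC–SI association. To report *which* sub-networks are associated, one needs strong control: the chance of a false finding must stay small when other associations are real. The standard proof requires subset pivotality (Westfall and Young, 1993) or joint invariance of the null statistics (Hemerik, 2026, Section 5.3). With many variables on both sides, these conditions fail. Suppose that $(X_1,Y_1)$ and $(X_2,Y_2)$ are null pairs. The covariance of their statistics contains the product $\operatorname{corr}(X_1,Y_2)\operatorname{corr}(X_2,Y_1)$, and permutation erases it. A negative product makes the false positives less correlated than their permuted counterparts, so their maximum can be larger.

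Earlier work falls into two groups. The first replaces permutation by a bootstrap, which is asymptotically valid without subset pivotality (Romano and Wolf, 2005; Chernozhukov et al., 2013). It does not assess the permutation tests in common use. The second exhibits failures of permutation tests when groups differ in more than their means (Huang et al., 2006), or when variables are uncorrelated but dependent (DiCiccio and Romano, 2017). Neither mechanism is present in jointly Gaussian data. There, the classical decoupling argument (see de la Peña and Giné, 1999) suggests multiplying the threshold by $\sqrt2$, which doubles the sample size needed to detect a weak effect. We know of no earlier result that decides whether this price is necessary.

We make three contributions. First, we show that the price is unnecessary. Over true null hypotheses the decoupling constant is one, for every covariance and every family of linear scores. Second, we bound the FWER of the unmodified test under a factor condition, with no dependence on the number of variables or of real associations. Third, we show that exact validity is false, even for the ordinary all-pairs max-correlation test.

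Section 2 states the positive results, Section 3 gives the counterexamples, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2 Our results

### 2.1 Data structure and problem set up

We observe $D$ subjects. Let $X$ be the $D\times m$ matrix of predictors and $Y$ the $D\times N$ matrix of outcomes. For a connectome, the columns of $Y$ are its edges. Let $\eta$ be a fixed $D\times p$ matrix of confounders, of rank $p\ge1$. We assume
$$(X,Y)=\eta A+E,$$
where the rows of $E$ are independent $\mathcal N(0,\Sigma)$, and $A$ and $\Sigma$ are unknown and unrestricted. Let $R$ be the projection that removes $\eta$, and put $\nu=D-p$.

A *scan* is a finite family $\mathcal H$ of fixed weight vectors $(a_h,b_h)$. Each gives a predictor score $Xa_h$ and an outcome score $Yb_h$, whose errors have positive variance. The set $\mathcal H_0$ of true nulls, assumed nonempty, consists of those $h$ for which the two errors are uncorrelated. A two-sided scan contains $(-a_h,b_h)$ along with $(a_h,b_h)$. There are two main examples.

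1. The *all-pairs scan* takes all pairs of coordinate vectors.
2. A *sub-network scan* takes $a_h=\mathbf 1_S$ and $b_h=\mathbf 1_F$, where $S$ is a set of predictors and $F$ is the edge set of a candidate sub-network. The null is true whenever the block $S\times F$ contains no correlated pair.

For a permutation $\pi$ of the subjects, with matrix $\Pi$, define
$$Z_h^\pi=\sqrt\nu\,\frac{\langle RXa_h,\Pi RYb_h\rangle}{|RXa_h|\,|RYb_h|},\qquad T^\pi=\max_{h\in\mathcal H}\phi_h(Z^\pi_h).$$
The $\phi_h$ are fixed increasing bijections of $\mathbb R$, so that blocks can be weighted or penalized by size. The observed statistic $Z_h$ corresponds to the identity permutation. From now on $\pi$ is uniformly random.

The critical value $\hat c$ is the smallest $c$ with $\mathbb P(T^\pi>c\mid\text{data})\le\alpha$. The permutation test rejects $h$ when $\phi_h(Z_h)>\hat c$. Its FWER is the probability of rejecting some $h\in\mathcal H_0$.

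### 2.2 Geometric representation

Let $u_h$ and $v_h$ be the unit vectors in the directions $\Sigma^{1/2}(a_h,0)$ and $\Sigma^{1/2}(0,b_h)$. Inner products are then correlations, and $h\in\mathcal H_0$ exactly when $u_h\perp v_h$.

Let $G$ be a square matrix of independent standard normal entries, and let $W=(G+G^\top)/\sqrt2$. Writing $B(u,v)=u^\top Bv$, we have
$$
\begin{aligned}
\mathbb E\,G(u,v)G(u',v')&=\langle u,u'\rangle\langle v,v'\rangle,\\
\mathbb E\,W(u,v)W(u',v')&=\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle u',v\rangle .
\end{aligned}\tag{1}
$$
Put $G_h=G(u_h,v_h)$ and $W_h=W(u_h,v_h)$. For real thresholds $\theta=(\theta_h)$, define
$$
\begin{aligned}
\hat M_0&=\max_{h\in\mathcal H_0}(Z_h-\theta_h),& M_W&=\max_{h\in\mathcal H_0}(W_h-\theta_h),\\
\hat M_\pi&=\max_{h\in\mathcal H}(Z^\pi_h-\theta_h),& M_G&=\max_{h\in\mathcal H}(G_h-\theta_h).
\end{aligned}
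$$
We measure the size of the scan by
$$t=\mathbb E\max_{h\in\mathcal H}G_h,\qquad \ell=p+\log(2|\mathcal H|).$$
Note that $t\le\sqrt{2\ell}$. Throughout, $C$ denotes a universal constant.

**Lemma 1 (Gaussian approximation).**

*(a) If $\ell\le\nu$, then for every $\theta$ the 1-Wasserstein distance between the laws of $\hat M_0$ and $M_W$ is at most $\delta=C\ell^{3/4}\nu^{-1/4}$. The same holds for $\hat M_\pi$ and $M_G$.*

*(b) Along any sequence of models, scans and thresholds with $\ell^5/\nu\to0$,*
$$\mathbb P(\hat M_0>0)-\mathbb P(M_W>0)\to0,\qquad \mathbb P(\hat M_\pi>0\mid\text{data})-\mathbb P(M_G>0)\xrightarrow{\ \mathbb P\ }0 .$$

The proof, in Appendix B, uses standard methods. It reduces strong control to a comparison of $W$ with $G$.

### 2.3 Decoupling with constant one

Since $W=\mathbb E[\sqrt2\,G\mid W]$, Jensen's inequality gives the classical bound
$$\mathbb EM_W\le\mathbb EM_G+(\sqrt2-1)\,t.\tag{2}$$
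For unrestricted pairs of vectors the constant $\sqrt2$ cannot be improved, because $W(u,u)=\sqrt2\,G(u,u)$. False positives, however, come only from orthogonal pairs.

**Theorem 1 (Decoupling over true nulls).** *For every covariance, every scan and all thresholds $\theta$,*
$$\mathbb EM_W\le\mathbb EM_G+3\,t^{1/3}.$$
*In particular, $\mathbb E\max_{h\in\mathcal H_0}W_h\le t+3t^{1/3}$.*

The coefficient of $t$ in the last bound is optimal, because $(W_h)$ and $(G_h)$ have the same law when there is no association.

The extra term in (1) has either sign, so Slepian's (1962) inequality does not apply. Its harmful part has a special form:
$$-\langle u_h,v_j\rangle\langle u_j,v_h\rangle\le\omega_{hj}^2,\qquad \omega_{hj}=\tfrac12\big(\langle u_h,v_j\rangle-\langle u_j,v_h\rangle\big).\tag{3}$$
The matrix $\omega$ is antisymmetric. Our main tool says that a defect of this form costs only a constant factor.

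**Lemma 2 (Slepian's inequality with an antisymmetric defect).** *Let $\xi^0,\xi^1$ be centered Gaussian vectors on the same finite index set, with covariances $K^0,K^1$. Let $\omega$ be an antisymmetric matrix. Suppose that:*

*(i) $K^0_{aa}=K^1_{aa}$ and $K^0_{ab}-K^1_{ab}\le\omega_{ab}^2$ for all $a,b$;*

*(ii) for $i=0,1$ and each $a$, there is a centered variable $y^i_a$, jointly Gaussian with $\xi^i$, such that $\operatorname{Var}y_a^i\le\Lambda$ and $\mathbb E\,y^i_a\xi^i_b=\omega_{ab}$ for all $b$.*

*Then, for all $\theta$,*
$$\mathbb P\big(\max_a(\xi^1_a-\theta_a)>0\big)\le e^{\Lambda}\,\mathbb P\big(\max_a(\xi^0_a-\theta_a)>0\big).$$

To meet condition (ii), we add a small Gaussian perturbation to both processes. A second comparison inequality removes it.

**Lemma 3 (Sudakov–Fernique inequality with small cliques of violations).** *Let $\xi,\xi'$ be centered Gaussian vectors on a finite index set, and put*
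$$\Delta_{ab}=\mathbb E(\xi_a-\xi_b)^2-\mathbb E(\xi'_a-\xi'_b)^2 .$$
*Suppose that $\Delta_{ab}\le d^2$ for all $a,b$, where $d>0$. Suppose also that no $k+1$ indices have $\Delta_{ab}>0$ for all of their distinct pairs. Then, for all $\theta$,*
$$\mathbb E\max_a(\xi_a-\theta_a)\le\mathbb E\max_a(\xi'_a-\theta_a)+d\sqrt{(k-1)/2}.$$

Both lemmas and Theorem 1 are proved in Appendix A. The familiar comparison bounds with error terms involve a sum over pairs of indices (Li and Shao, 2002) or the logarithm of their number (Chatterjee, 2005). Lemmas 2 and 3 involve neither.

The idea that an antisymmetric term should be harmless comes from spin glass theory. There, a small perturbation forces the overlap matrix of two replicas to be symmetric in the limit (Panchenko, 2018). Our argument is non-asymptotic and does not use that theory.

### 2.4 Inference for extracted sub-networks

**Theorem 2 (Finite-sample strong control).** *Let $\ell\le\nu$, $\alpha\le1/2$ and $\varepsilon\in(0,1)$. Put*
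$$\kappa=3t^{1/3}+\sqrt{8\log(8/\varepsilon)}+C\varepsilon^{-1}\ell^{3/4}\nu^{-1/4}.$$

*(a) For every $\Sigma$, the test that rejects $h$ when $\phi_h(Z_h-\kappa)>\hat c$ has FWER at most $\varepsilon$.*

*(b) Let $\phi_h(x)=x$ and fix $\gamma>0$. If $t\to\infty$ and $\ell^3/(\nu t^4)\to0$, then the test that rejects $h$ when $Z_h>(1+\gamma)\hat c$ has FWER tending to zero.*

The proof is in Appendix B. Replacing $t$ by $\sqrt{2\ell}$ gives a margin that does not depend on $\Sigma$. When $t^2$ is of order $\ell$, the sample size condition in (b) is just $\ell=o(\nu)$.

The guarantee is simultaneous over $\mathcal H$. It therefore covers a sub-network chosen from $\mathcal H$ by any algorithm, provided that $\hat c$ is computed from the maximum over $\mathcal H$ or from an upper bound on that maximum.

### 2.5 False positive findings of the unmodified test

Measures from one imaging modality often load positively on a common factor. Such factors supply condition (ii) of Lemma 2 directly, and no margin is then needed.

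Say that the scan has *global factors* if there are standard normal variables $f$ and $f'$, jointly Gaussian with a row of $E$, such that for every $h\in\mathcal H_0$:

- $f$ has correlation $\lambda_h>0$ with the predictor score and correlation zero with the outcome score;
- $f'$ has correlation $\lambda'_h>0$ with the outcome score and correlation zero with the predictor score.

The factors need not be observed. Let $r_h$ be the multiple correlation of the predictor score of $h$ with all the outcome scores in $\mathcal H_0$. Define $r'_h$ in the same way, with the modalities exchanged.

**Theorem 3 (Dimension-free level bound).** *Suppose that the scan has global factors and that*
$$\frac14\Big(\frac{r_h}{\lambda_h}+\frac{r'_h}{\lambda'_h}\Big)^2\le\Lambda\quad\text{for all }h\in\mathcal H_0 .$$
*Then $\mathbb P(M_W>0)\le e^\Lambda\,\mathbb P(M_G>0)$ for all $\theta$. Consequently, if $\Lambda$ and $\alpha$ are fixed and $\ell^5/\nu\to0$, the unmodified permutation test satisfies*
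$$\limsup\mathrm{FWER}\le e^{\Lambda}\alpha .$$

The proof is in Appendix B. If all loadings are at least $\lambda$, one may take $\Lambda=\lambda^{-2}$, however many and however strong the real associations are. With loadings of at least 0.6 and multiple correlations of at most 0.3, a nominal 5% test has asymptotic FWER below 6.5%.

Positive loadings make the scan one-sided. Running each direction at level $\alpha/2$ gives a two-sided procedure with the same bound.

## 3 Synthetic examples

### 3.1 The all-pairs test is not strongly valid

**Theorem 4 (Failure at every level).** *Consider the two-sided all-pairs scan with $\phi_h(x)=x$.*

*(a) For every $\alpha\in(0,1)$ there are $m$, $N$ and a positive definite $\Sigma$ such that $\liminf_{D\to\infty}\mathrm{FWER}>\alpha$. This persists when $\hat c$ is raised by a small constant depending only on $\alpha$, and $t$ can be arbitrarily large.*

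*(b) For $\alpha=0.05$, the lower limit can exceed $0.06$.*

*(c) For every $\rho<\sqrt2$ and all sufficiently small $\alpha$, the lower limit can exceed $\rho\alpha$.*

The proof is in Appendix C. A few selected null pairs already violate the level. The difficulty is that an all-pairs scan must also include the non-null cross pairs, which raise $\hat c$. We build models in which those pairs almost never attain the permutation maximum.

### 3.2 Clusters that are not blocks

The product shape $S\times F$ of a sub-network matters. Let $\zeta_i,\zeta'_i$, for $i\le k$, be independent standard normal variables. Consider the null predictor–outcome pairs $(\zeta_i,\zeta'_i)$ and $(\zeta'_i,-\zeta_i)$. Let a cluster consist of one of these two pairs for each $i$, and score it by the sum of its statistics.

Let $D\to\infty$ and apply Lemma 1(b). The observed maximum over clusters becomes a sum of $k$ independent absolute values of standard normals, with mean $k\sqrt{2/\pi}$. The permutation maximum becomes a sum of $k$ independent maxima of two independent standard normals, with mean $k/\sqrt\pi$. Both fluctuate on the scale $\sqrt k$. Hence the FWER tends to one as $k\to\infty$, and the full factor $\sqrt2$ is needed.

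## 4 Discussion

For Gaussian data, permutation inference on pairs and on summed blocks is not exactly valid, but its threshold is sufficient to first order. This gives a reason to prefer the block-shaped findings of Lu et al. (2023) to arbitrary clusters of pairs, and the reason does not require false positives to be scattered independently.

The results have limits. They concern correlations of linear scores, so they do not cover sums of $-\log p$ values or MOAT's thresholded density statistic. They do not justify replacing the permutation maximum by a greedy lower bound. The margin in Theorem 2 has lower order than the threshold, but it is still large at current study sizes: $3t^{1/3}$ improves on (2) only when $t$ exceeds about 20.

Two questions remain open. The smallest sufficient margin lies between a constant and order $t^{1/3}$, and we have not determined it. We also conjecture that Theorem 4(c) is sharp, in the sense that $\mathbb P(M_W>0)\le\sqrt2\,\mathbb P(M_G>0)$ without any factor condition. We have not proved this.

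## Appendix A. Comparison inequalities

We use two standard facts.

*Interpolation.* Let $\xi^0,\xi^1$ be independent centered Gaussian vectors, and let $\xi=\sqrt{1-\tau}\,\xi^0+\sqrt\tau\,\xi^1$. For smooth $\psi$ with bounded first and second derivatives,
$$\frac{d}{d\tau}\mathbb E\psi(\xi)=\frac12\sum_{a,b}(K^1_{ab}-K^0_{ab})\,\mathbb E\,\partial_a\partial_b\psi(\xi).\tag{4}$$

*Concentration* (Boucheron et al., 2013, Chapter 5). If $M$ is the maximum of finitely many jointly Gaussian variables with variances at most $s^2$, then
$$\mathbb Ee^{\lambda(M-\mathbb EM)}\le e^{\lambda^2s^2/2}\quad\text{for all real }\lambda.\tag{5}$$

### A.1 Proof of Lemma 2

Take $(\xi^0,y^0)$ and $(\xi^1,y^1)$ independent. Define $\xi$ as above, and put $y_a=\sqrt{1-\tau}\,y^0_a+\sqrt\tau\,y^1_a$. Then $\mathbb Ey_a^2\le\Lambda$ and $\mathbb Ey_a\xi_b=\omega_{ab}$. For $\beta>0$, set
$$w_a=e^{\beta(\xi_a-\theta_a)},\quad S=\sum_aw_a,\quad m_a=\sum_b\omega_{ab}w_b,\quad\Omega=\sum_{a,b}\omega_{ab}^2w_aw_b,$$
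and let $\varphi(\tau)=\mathbb E[S/(1+S)]$.

For $a\ne b$, the mixed derivative of $S/(1+S)$ is $-2\beta^2w_aw_b/(1+S)^3$. By (4) and (i),
$$\varphi'(\tau)\le\beta^2\,\mathbb E\frac{\Omega}{(1+S)^3}.\tag{6}$$

Let $\nabla_a=\sum_b\omega_{ab}\partial_b$. Two Gaussian integrations by parts give
$$\mathbb E[y_a^2\psi(\xi)]=\mathbb Ey_a^2\;\mathbb E\psi(\xi)+\mathbb E\nabla_a^2\psi(\xi).$$
Apply this to $\psi=w_a/(1+S)\ge0$. We have $\nabla_aS=\beta m_a$, and $\nabla_aw_a=0$ because $\omega_{aa}=0$. Summing over $a$,
$$0\le\Lambda\varphi(\tau)+\beta^2\,\mathbb E\Big[\frac{2\sum_aw_am_a^2}{(1+S)^3}-\frac{\Omega}{(1+S)^2}\Big].\tag{7}$$

Antisymmetry gives
$$0\le\sum_{a,b,c}w_aw_bw_c(\omega_{ab}+\omega_{bc}+\omega_{ca})^2=3S\Omega-6\sum_aw_am_a^2 .$$
The bracket in (7) is therefore at most $-\Omega/(1+S)^3$. Together with (6), this gives $\varphi'\le\Lambda\varphi$, and so $\varphi(1)\le e^\Lambda\varphi(0)$.

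Write $M^i=\max_a(\xi^i_a-\theta_a)$. Use the thresholds $\theta_a+x$ with $x>0$, and let $\beta\to\infty$. We obtain
$$\mathbb P(M^1>x)\le e^\Lambda\,\mathbb P(M^0\ge x)\le e^\Lambda\,\mathbb P(M^0>0).$$
Now let $x\downarrow0$. ∎

### A.2 Proof of Lemma 3

We modify the maximum by a quadratic program of the type introduced by Motzkin and Straus (1965). For $\gamma>0$, define
$$\Psi(x)=\max_\mu\Big\{\langle x,\mu\rangle+\frac\gamma4\,\mu^\top\Delta\mu\Big\},$$
where $\mu$ ranges over probability vectors. The function $\Psi$ is convex, Lipschitz and semialgebraic. Since $\Delta$ has zero diagonal,
$$\max_ax_a\le\Psi(x)\le\max_ax_a+\gamma d^2/4.\tag{8}$$

Let $T=\operatorname{Cov}\xi-\operatorname{Cov}\xi'$. If the entries of $z$ sum to zero, then $z^\top\Delta z=-2z^\top Tz$. The objective thus has second derivative $-\gamma z^\top Tz$ in the direction $z$. We claim that, in the sense of distributions,
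$$\operatorname{tr}(T\nabla^2\Psi)\le(k-1)/\gamma.\tag{9}$$

*The smooth part.* Fix $x$, and choose a maximizer with minimal support $J$. Let $E_J$ be the space of sum-zero vectors supported on $J$. By optimality, $z^\top Tz\ge0$ on $E_J$. If equality held for some $z\ne0$, the objective would be constant along $z$, and we could shrink the support. So $T$ is positive definite on $E_J$.

Taking $z$ to be a difference of two coordinate vectors gives $\Delta_{ab}>0$ for distinct $a,b\in J$. Hence $|J|\le k$.

Moreover, $\Psi(x)=q_J(x)$, where $q_J(x)$ is the maximum of the objective over the affine hull of the face $J$. The function $q_J$ is a polynomial of degree at most two. Its Hessian is $\gamma^{-1}(T|_{E_J})^{-1}$ on $E_J$ and zero on $E_J^\perp$. Therefore
$$\operatorname{tr}(T\nabla^2q_J)=(|J|-1)/\gamma\le(k-1)/\gamma .$$

*The singular part.* By semialgebraic stratification, the space splits into finitely many open cells on each of which $\Psi$ equals some $q_J$, finitely many smooth hypersurfaces, and a set of codimension at least two. The last set contributes nothing to the distributional Hessian, because $\nabla\Psi$ is bounded.

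On a hypersurface, let $z$ be the jump of $\nabla\Psi$. Continuity makes $z$ normal to the surface. By convexity, the surface then contributes $zz^\top/|z|$ times surface measure wherever $z\neq0$.

Both one-sided gradients are maximizers $\mu$, being limits of maximizers. The objective at their midpoint is no larger than at the endpoints, so $z^\top Tz\le0$. This proves (9).

Mollifying $\Psi$ preserves (9). By (4),
$$\mathbb E\Psi(\xi-\theta)\le\mathbb E\Psi(\xi'-\theta)+\frac{k-1}{2\gamma}.$$
By (8), the expected maxima differ by at most $\gamma d^2/4+(k-1)/(2\gamma)$ in the required direction. The infimum over $\gamma$ is $d\sqrt{(k-1)/2}$. ∎

### A.3 Proof of Theorem 1

For $t\le19$ the claim follows from (2), so assume $t>19$. All indices below lie in $\mathcal H_0$.

Let $g,g'$ be standard Gaussian vectors, independent of each other and of $G$. For $\sigma>0$, put
$$L_h=\langle g,u_h\rangle+\langle g',v_h\rangle,\qquad\xi^0_h=G_h+\sigma L_h,\qquad\xi^1_h=W_h+\sigma L_h .$$
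Let $M^i=\max_h(\xi^i_h-\theta_h)$. Jensen's inequality gives $\mathbb EM_W\le\mathbb EM^1$.

*Step 1: from $W$ to $G$.* Condition (i) of Lemma 2 holds by (1), (3) and $u_h\perp v_h$. Condition (ii) holds with
$$y_h^0=y_h^1=\frac{\langle g',u_h\rangle-\langle g,v_h\rangle}{2\sigma},\qquad\Lambda=\frac1{2\sigma^2}.$$
Hence $\mathbb P(M^1>x)\le e^\Lambda\,\mathbb P(M^0>x)$ for every real $x$. Integrating and using (5), we get for $\lambda>0$
$$e^{\lambda\mathbb EM^1}\le\mathbb Ee^{\lambda M^1}\le e^\Lambda\,\mathbb Ee^{\lambda M^0}\le\exp\Big(\Lambda+\lambda\mathbb EM^0+\tfrac12\lambda^2(1+2\sigma^2)\Big).$$
The best $\lambda$ gives
$$\mathbb EM^1\le\mathbb EM^0+\sqrt{\sigma^{-2}+2}\le\mathbb EM^0+\sigma^{-1}+\sigma .$$

*Step 2: removing the perturbation.* Apply Lemma 3 to $\xi=\xi^0$ and $\xi'_h=\sqrt{1+4\sigma^2}\,G_h$. For indices $h,j$, let
$$s=\tfrac12\big(\langle u_h,u_j\rangle+\langle v_h,v_j\rangle\big).$$
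Since $\langle u_h,u_j\rangle\langle v_h,v_j\rangle\le s^2$,
$$\Delta_{hj}\le4\sigma^2(1-s)-8\sigma^2(1-s^2)=-4\sigma^2(1-s)(1+2s).$$
This is at most $8\sigma^2$, and it is positive only if $s<-1/2$.

Now $s$ is the inner product of the unit vectors $(u_h,v_h)/\sqrt2$ and $(u_j,v_j)/\sqrt2$. No three unit vectors have all pairwise inner products below $-1/2$. So Lemma 3 applies with $k=2$, and
$$\mathbb EM^0\le\mathbb E\max_h(\xi'_h-\theta_h)+2\sigma\le\mathbb EM_G+2\sigma^2t+2\sigma .$$

Altogether, $\mathbb EM_W-\mathbb EM_G\le2\sigma^2t+\sigma^{-1}+3\sigma$. At $\sigma=(4t)^{-1/3}$ this bound equals $\frac32(4t)^{1/3}+3(4t)^{-1/3}$, which is below $3t^{1/3}$ for $t>19$. ∎

## Appendix B. Permutation inference

### B.1 Proof of Lemma 1

We use the interpolation on Wiener chaos of Nourdin et al. (2014) and the two-permutation argument of Hoeffding (1952).

Write $R=QQ^\top$, where $Q$ has $\nu$ orthonormal columns. We may write $Q^\top E=\Xi\Sigma^{1/2}$ for a standard Gaussian matrix $\Xi$. Put $P_\pi=Q^\top\Pi Q$. Every statistic then has the form
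$$Z_j=\sqrt\nu\,\frac{\langle\Xi u_j,P_j\Xi v_j\rangle}{|\Xi u_j|\,|\Xi v_j|},\qquad\|P_j\|\le1 .$$
We treat three lists of statistics, each with a Gaussian target whose covariance we call $K$:

- $(Z_h)_{h\in\mathcal H_0}$, with target $(W_h)$;
- $(Z^\pi_h)_{h\in\mathcal H}$, with target $(G_h)$;
- $(Z^\pi_h,Z^{\pi'}_h)_{h\in\mathcal H}$ for independent $\pi,\pi'$, with target two independent copies of $(G_h)$.

*Covariances.* Condition on the permutations. Let $N_j=\nu^{-1/2}\langle\Xi u_j,P_j\Xi v_j\rangle$. Its mean is $\nu^{-1/2}\langle u_j,v_j\rangle\operatorname{tr}P_j$. Let $U_j$ be $N_j$ minus this mean.

Each $U_j$ is a centered quadratic form in $\Xi$. Integration by parts gives
$$\mathbb E[U_j\psi(U)]=\sum_k\mathbb E[\Gamma_{jk}\partial_k\psi(U)],\qquad\Gamma_{jk}=\tfrac12\langle\nabla U_j,\nabla U_k\rangle,$$
where $\nabla U_j=\nu^{-1/2}(P_j\Xi v_ju_j^\top+P_j^\top\Xi u_jv_j^\top)$. The conditional mean of $\Gamma_{jk}$ is
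$$\frac{\operatorname{tr}(P_j^\top P_k)}{\nu}\langle u_j,u_k\rangle\langle v_j,v_k\rangle+\frac{\operatorname{tr}(P_jP_k)}{\nu}\langle u_j,v_k\rangle\langle u_k,v_j\rangle .$$
For the first list this equals $K_{jk}$, and $N_j=U_j$.

For the other lists, replacing one factor $R$ by the identity changes a trace by at most $p$. Hence $\operatorname{tr}(P_\pi^\top P_\pi)=\nu+O(p)$, and likewise for $\pi'$. Every other trace that occurs is within $2p$ of the number of fixed points of one of $\pi$, $\pi'$, $\pi^2$, $\pi'^2$, $\pi\pi'$, $\pi^{-1}\pi'$. Each of these numbers has mean at most 2.

*Fluctuations.* A Gaussian quadratic form with operator norm at most 1 and squared Frobenius norm at most $\nu$ deviates from its mean by more than $2\sqrt{\nu x}+2x$ with probability at most $2e^{-x}$. This is Bernstein's inequality for Gaussian chaos. Put
$$\zeta=\max_j\big|1-|\Xi u_j||\Xi v_j|/\nu\big|.$$
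Union bounds, the trace estimates and $p\le\ell\le\nu$ give
$$\mathbb E\max_{j,k}|\Gamma_{jk}-K_{jk}|\le C\sqrt{\ell/\nu},\qquad\mathbb E\zeta^2\le C\ell/\nu,\qquad\mathbb E\max_jU_j^2\le C\ell .$$
Since $|Z_j|\le\sqrt\nu$, we have $|Z_j-N_j|\le\zeta|Z_j|\le\zeta|N_j|+\zeta^2\sqrt\nu$. It follows that
$$\mathbb E\max_j|Z_j-U_j|\le C\ell/\sqrt\nu\le C\ell^{3/4}\nu^{-1/4}.$$

*Interpolation.* The function $F(x)=\beta^{-1}\log\sum_je^{\beta(x_j-\theta_j)}$ is within $\ell/\beta$ of $\max_j(x_j-\theta_j)$. Any 1-Lipschitz function on $\mathbb R$ is within $1/\beta$ of a smooth $\psi$ with $|\psi'|\le1$ and $|\psi''|\le\beta$. The absolute second derivatives of $\psi\circ F$ sum to at most $3\beta$.

Interpolate between $U$ and an independent copy of its target. The integration by parts formula gives (4) with $\Gamma-K$ inside the expectation. So the two expectations of $\psi\circ F$ differ by at most $C\beta\sqrt{\ell/\nu}$. Taking $\beta=(\ell\nu)^{1/4}$ gives Wasserstein distance at most $\delta$ for all three lists. This proves (a).

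*Part (b).* Nazarov's inequality (Chernozhukov et al., 2017) concerns the maximum of $n$ jointly Gaussian variables with unit variances and arbitrary means. It states that this maximum falls in a given interval of length $x$ with probability at most $x(\sqrt{2\log n}+2)$.

For each list, the distribution functions of the two maxima therefore differ by at most
$$\inf_{x>0}\big(\delta/x+Cx\sqrt\ell\big)\le C(\ell^5/\nu)^{1/8}.$$
The first list gives the first assertion. The second and third lists show that the first two moments of $\mathbb P(\hat M_\pi\le0\mid\text{data})$ are $\mathbb P(M_G\le0)+o(1)$ and $\mathbb P(M_G\le0)^2+o(1)$. This gives the second assertion. ∎

### B.2 Proof of Theorem 2

Choose a deterministic $c_0$ with
$$\mathbb P(T^\pi<c_0)\le\varepsilon/4\le\mathbb P(T^\pi\le c_0).$$
If $\hat c<c_0$, then $\mathbb P(T^\pi<c_0\mid\text{data})\ge1-\alpha\ge1/2$. By Markov's inequality, $\mathbb P(\hat c<c_0)\le\varepsilon/2$.

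Set $\theta_h=\phi_h^{-1}(c_0)$, so that $\mathbb P(\hat M_\pi\le0)\ge\varepsilon/4$. Lemma 1(a) gives $\mathbb P(M_G\le8\delta/\varepsilon)\ge\varepsilon/8$. By (5),
$$\mathbb EM_G\le8\delta/\varepsilon+\sqrt{2\log(8/\varepsilon)}.\tag{10}$$
Again by (5) and Lemma 1(a), with probability at least $1-\varepsilon/2$,
$$\hat M_0\le\mathbb EM_W+\sqrt{2\log(4/\varepsilon)}+4\delta/\varepsilon .$$
By Theorem 1 and (10), the right side is at most $\kappa$. When $\hat M_0\le\kappa$ and $\hat c\ge c_0$, no true null is rejected. This proves (a).

For (b), fix $\varepsilon$. The assumptions give $\kappa=o(t)$. They also give $\ell\le\nu$ eventually, because $t^2\le2\ell$. Here $\mathbb EM_G=t-c_0$, so (10) yields $c_0\ge t-\kappa$. Eventually, therefore, $\hat c\ge c_0$ implies $(1+\gamma)\hat c\ge\hat c+\kappa$. The argument for (a) then bounds the FWER by $\varepsilon$, which was arbitrary. ∎

### B.3 Proof of Theorem 3

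Enlarge the Euclidean space so that unit vectors $e,e'$ represent $f,f'$. By (1), this does not change the laws of $(G_h)$ and $(W_h)$. For $h\in\mathcal H_0$, put $\tilde u_h=u_h/\lambda_h$ and $\tilde v_h=v_h/\lambda'_h$. Then
$$\langle e,\tilde u_h\rangle=\langle e',\tilde v_h\rangle=1,\qquad\langle e,\tilde v_h\rangle=\langle e',\tilde u_h\rangle=0 .$$
Let $P_U$ and $P_V$ project onto the spans of the $\tilde u_h$ and of the $\tilde v_h$. Then $|P_V\tilde u_h|=r_h/\lambda_h$ and $|P_U\tilde v_h|=r'_h/\lambda'_h$.

Apply Lemma 2 to $\xi^0_h=G(\tilde u_h,\tilde v_h)$ and $\xi^1_h=W(\tilde u_h,\tilde v_h)$, with thresholds $\theta_h/(\lambda_h\lambda'_h)$. Define $\omega$ by (3) from the rescaled vectors. Condition (i) holds as before. For $B=G$ or $B=W$, put
$$y_h=\tfrac12\big[B(e,P_V\tilde u_h)-B(P_U\tilde v_h,e')\big].$$
In both cases, (1) shows that $y_h$ has covariance $\omega_{hj}$ with $B(\tilde u_j,\tilde v_j)$. It also shows that the two terms in the bracket have standard deviations $r_h/\lambda_h$ and $r'_h/\lambda'_h$. Thus $\operatorname{Var}y_h\le\Lambda$, and the first claim follows.

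For the second claim, fix $\alpha'\in(\alpha,1)$. Choose $c$ with $\mathbb P(\max_h\phi_h(G_h)>c)=\alpha'$, and set $\theta_h=\phi_h^{-1}(c)$. By Lemma 1(b), $\hat c>c$ with probability tending to one. Hence
$$\mathrm{FWER}\le\mathbb P(M_W>0)+o(1)\le e^\Lambda\alpha'+o(1).$$
Let $\alpha'\downarrow\alpha$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Null pairs in a plane

For $\vartheta\in[0,\pi/4]$, let $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $v(\vartheta)=(-\sin\vartheta,\cos\vartheta)$. By (1), the process $B(u(\vartheta),v(\vartheta))$ has covariance $\cos^2(\vartheta-\vartheta')$ for $B=G$, and $\cos2(\vartheta-\vartheta')$ for $B=W$.

Given finitely many angles $\vartheta_i$, write $\hat u_i=u(\vartheta_i)$ and $\hat v_i=v(\vartheta_i)$, and put $J_B=\max_i|B(\hat u_i,\hat v_i)|$. We first find angles and levels $q\le q'$ with
$$\mathbb P(J_G>q)<\alpha,\qquad\mathbb P(J_W>q')>\alpha',\tag{11}$$
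where $\alpha'$ is $\alpha$, $0.06$ and $\rho\alpha$ in parts (a), (b) and (c) respectively.

For (a), take the angles $0$ and $\pi/4$. The two variables have correlation $1/2$ under $G$ and $0$ under $W$. Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. The probability of $[-q,q]^2$ has derivative $2\{\varphi_r(q,q)-\varphi_r(q,-q)\}$ in $r$, which is positive for $r,q>0$. Thus $\mathbb P(J_W>q)>\mathbb P(J_G>q)$ for all $q>0$. By continuity, (11) holds for some $q<q'$.

For (b) and (c), first use the whole interval of angles. Let $\bar\Phi$ be the standard normal tail. The $G$ process is stationary and its derivative has variance 2, so Rice's formula for the mean number of level crossings gives
$$\mathbb P(J_G>q)\le2\bar\Phi(q)+\frac{e^{-q^2/2}}{2\sqrt2}.$$
The $W$ process has the law of $z_1\cos2\vartheta+z_2\sin2\vartheta$, with $z$ standard normal in the plane. Its largest absolute value is $|z|$ if $z_1z_2>0$, and $\max(|z_1|,|z_2|)$ otherwise. Hence
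$$\mathbb P(J_W>q)=\tfrac12e^{-q^2/2}+2\bar\Phi(q)\{1-\bar\Phi(q)\}.$$

At $q=2.275$ we have $\bar\Phi(q)\approx0.01145$ and $e^{-q^2/2}\approx0.07518$. The first expression is then below $0.0496$ and the second is above $0.0602$. As $q\to\infty$, the ratio of the second to the first tends to $\sqrt2$. A sufficiently fine finite grid of angles therefore gives (11) with $q'=q$.

### C.2 Embedding in an all-pairs scan

The construction is hierarchical, in the manner of Derrida's (1985) generalized random energy model.

To *split* a vector $v$ with weight $\gamma$, replace it by $v+\gamma e_1,\dots,v+\gamma e_n$, where the $e_r$ are new orthonormal directions used for this $v$ only. Splitting changes no inner product between a predictor vector and an outcome vector.

For an existing vector $u$ and $B\in\{G,W\}$, the variables $B(u,e_r)$ are independent $\mathcal N(0,|u|^2)$. As $n\to\infty$,
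$$\max_r|B(u,v+\gamma e_r)|=|B(u,v)|+|u|\,\gamma\sqrt{2\log n}+o_{\mathbb P}(1).\tag{12}$$
The same holds with the two arguments exchanged. Call $\gamma\sqrt{2\log n}$ the *height* of the split. Its increments in $n$ vanish, so any large height can be matched up to $o(1)$.

Choose distinct numbers $s_i$ close to $1/2$, and a large $L$. Start from predictor vectors $s_i\hat u_i$ and outcome vectors $\hat v_j/2$, which we call of types $i$ and $j$. Types are inherited under splitting. Perform three rounds.

1. Split the outcome vector of type $j$ with weight $1/2$ and height $c_1+2Ls_j$. Outcome vectors now have length $1/\sqrt2$.
2. Split the predictor vector of type $i$ with weight $\sqrt{1-s_i^2}$ and height $\sqrt2\,(c_2-c_1s_i-Ls_i^2)$. Predictor vectors now have length 1.
3. Split every outcome vector of type $j$ with weight $1/\sqrt2$ and height $c_3-Ls_j^2$. Outcome vectors now have length 1.

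Take $c_1$ large, then $c_2$, then $c_3$, and put $c=c_2+c_3$. In each round, (12) is applied to a finite set of pairs fixed beforehand. So, up to an error that can be made arbitrarily small in probability, the maximum of $|B|$ over pairs of types $(i,j)$ equals
$$\frac{s_i}2\,|B(\hat u_i,\hat v_j)|+c-L(s_i-s_j)^2 .$$

Given $\varepsilon>0$, first take the $s_i$ close enough to $1/2$, and then take $L$ large. Each of the following then holds with probability at least $1-\varepsilon$:

- the maximum of $|G|$ over all pairs is at most $c+J_G/4+\varepsilon$;
- the maximum of $|W|$ over pairs of equal type is at least $c+J_W/4-\varepsilon$.

Let the predictors and outcomes be the inner products of the final vectors with one standard Gaussian vector. Each final vector has a direction of its own, so $\Sigma$ is positive definite. Pairs of equal type are orthogonal, and hence are true nulls.

For small $\varepsilon$, (11) and the continuity of the laws of $J_G$ and $J_W$ give
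$$\mathbb P\Big(\max_{\mathcal H}G_h>c+\frac q4\Big)<\alpha,\qquad\mathbb P\Big(\max_{\mathcal H_0}W_h>c+\frac{q'}4\Big)>\alpha'.$$
Now let $D\to\infty$. By Lemma 1(b), $\hat c\le c+q/4$ with probability tending to one. The same lemma shows that the lower limit of the FWER exceeds $\alpha'$, even after $\hat c$ is raised by $(q'-q)/4$. Finally, $c_3$ can be arbitrarily large, and therefore so can $t$. ∎
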